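# Resolution Limits of Functional Encoders for Shape-Informed Clustering of Multi-Dimensional Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The encoder of a functional autoencoder sees a curve through $q$ inner products with functional weights, expanded in $m$ predetermined basis functions. We determine how small a difference of shape it can preserve under phase variation. Two clusters are generated by smooth templates $y$ and $y+\delta v$ in $\mathbb R^p$. These are composed with random warps having $\alpha$ bounded derivatives and observed in white noise of level $\sigma$. We assume that $y$ is injective, that its first $j\ge2$ derivatives are linearly independent, and that exactly these $j$ derivatives are needed to span $v$. With $\beta=j\alpha$, for small $\delta$ and for $m,q$ above a constant, the separation threshold under the worst warp distribution is
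$$\sigma+(\sigma^2/m)^{\beta/(2\beta+1)}+\sigma^{2\beta/(2\beta+1)}/\sqrt q .$$
Our bounds match up to constants for $j=2$, which covers planar curves without inflection points. For $j\ge3$ they match up to a factor $\sqrt{\log(e/\sigma)}$ in the last term. The lower bounds hold for every basis, every choice of weights and every network after the first layer. Without warping, one weight reaches resolution of order $\sigma$. With warping, polynomially many in $1/\sigma$ are necessary.

## 1 Introduction

Multi-dimensional functional data (FD) often record the same trajectory traversed at different speeds. Clustering by shape requires a representation that retains the trajectory despite this phase variation. Delaigle and Hall [1] showed that one linear projection can classify unwarped FD nearly perfectly, and Delaigle et al. [2] carried the idea over to clustering. However, warping acts nonlinearly, and averaging over time can turn a change of timing into an apparent change of shape.

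Neural networks for FD usually begin with such averages. Rossi et al. [3] placed functional weights in the first layer of a multilayer perceptron (MLP), and Hsieh et al. [4] developed a functional autoencoder. Singh et al. [5] proposed FAEclust, which combines such an autoencoder with the elastic distance of Srivastava et al. [6]. They support the encoder by the universal approximation theorem of Stinchcombe [7] and report experimental robustness to warping. Wu et al. [8] keep the same first layer and learn separate amplitude and phase codes; their guarantee is conditional on the registration error. Akeweje and Zhang [9] move registration into the first layer. Universality, however, does not say how large a linear first layer must be.

The closest separation results concern finite-dimensional deformations. Collier and Dalalyan [10] test whether two noisy curves agree up to a shift. Langer and Schmidt-Hieber [11] find the separation needed to classify shifted and rescaled images on a fixed pixel grid. Lower bounds against arbitrary linear measurements are familiar from sketching [12], where the inputs are not confined to the warps of a template. We know of no earlier bound on the basis size or width needed to separate two warped templates.

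In this work, we bound both from below and construct an encoder that meets the two bounds simultaneously, apart from the logarithm when $j\ge3$. Section 2 states the model and the main theorem. Section 3 explains the lower bounds, Section 4 constructs the encoder, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Functional encoder

Let $\mathcal T=[0,1]$. Fix integers $\alpha\ge1$ and $2\le j\le p$, and put $\beta=j\alpha$. Smooth means $C^\infty$. Let $y:\mathcal T\to\mathbb R^p$ be smooth and injective, with $y',\dots,y^{(j)}$ linearly independent at every point. Let
$$v(t)=\sum_{i=1}^j c_i(t)\,y^{(i)}(t),\qquad c_i\text{ smooth},\quad c_j\not\equiv0. \tag{1}$$
If $y',\dots,y^{(p)}$ are independent everywhere, then every smooth $v$ that is not everywhere tangent to $y$ has this form for exactly one $j$. The two templates are $y_k=y+k\delta v$, $k\in\{0,1\}$.

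Let $H$ be the set of increasing smooth diffeomorphisms of $\mathcal T$, and let
$$H_\alpha=\{h\in H:\ \|(h-\mathrm{id})^{(i)}\|_\infty\le\tfrac12,\ 1\le i\le\alpha\}.$$
A subject has a uniform label $k$ and an independent warp $h$ with distribution $\pi$. We observe
$$dY(t)=y_k(h(t))\,dt+\sigma\,d\mathbb B(t),\qquad 0<\sigma\le1, \tag{2}$$
where $\mathbb B$ is an independent standard Brownian motion in $\mathbb R^p$. This is the white-noise counterpart of the sampling model in [5, Appendix A], with $\sigma^2$ inversely proportional to the number of sampling points.

### 2.1 Network architecture

As in [5], a space $V\subset L^2(\mathcal T,\mathbb R)$ of dimension at most $m$ is fixed in advance. Training selects weights $W_1,\dots,W_q\in V^p$. The latent code is a function of the scores
$$\int_{\mathcal T}W_l(t)\cdot dY(t),\qquad l=1,\dots,q. \tag{3}$$
Let $\mathrm{Err}(V,q,\pi)$ be the infimum of the probability of mislabeling a subject, over all such weights and all measurable functions of the scores. Both may depend on $\pi$ and on the templates. A lower bound on $\mathrm{Err}$ therefore applies to a new subject after any training, with or without labels. Define
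$$\delta_{\rm basis}=(\sigma^2/m)^{\beta/(2\beta+1)},\qquad \delta_{\rm width}=\frac{\sigma^{2\beta/(2\beta+1)}}{\sqrt q},\qquad \Lambda=\begin{cases}1,&j=2,\\ \sqrt{\log(e/\sigma)},&j\ge3.\end{cases}$$

**Theorem 1.** *Assume the setting above and let $0<\epsilon<1/2$. There are $c,C>0$, depending only on $y,v,\alpha,\epsilon$, such that the following hold for $0<\delta\le c$.*

1. *If $\delta\le c\,\delta_{\rm basis}$, then for every $V$ of dimension at most $m$ there is a distribution $\pi$ on $H_\alpha$ with $\mathrm{Err}(V,q,\pi)\ge\frac12-\epsilon$ for all $q$.*
2. *If $\delta\le c\max(\sigma,\delta_{\rm width}/\Lambda)$, then there is one distribution $\pi$ on $H_\alpha$ with $\mathrm{Err}(V,q,\pi)\ge\frac12-\epsilon$ for all $V$, of any dimension.*
3. *If $m,q\ge C$ and $\delta\ge C(\sigma+\delta_{\rm basis}+\delta_{\rm width})$, then there is a $V$ of dimension at most $m$ with $\mathrm{Err}(V,q,\pi)\le\epsilon$ for every distribution $\pi$ on $H_\alpha$.*

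Without warping, the single weight $v$ separates the clusters once $\delta$ is a large multiple of $\sigma$. Under warping, the sizes that are necessary and sufficient for this resolution are
$$m\asymp\sigma^{-1/\beta},\qquad q\asymp\sigma^{-2/(2\beta+1)}, \tag{4}$$
where the necessary width is smaller by the factor $\Lambda^2$ when $j\ge3$.

### 2.2 Consequences for joint training and clustering

The clustering loss of FAEclust is proportional to the within-cluster variance of the code minus its between-cluster variance. In cases 1 and 2, the between-cluster variance of the true partition is at most a fraction $2\epsilon$ of the total (Appendix A). For $\epsilon\le1/4$, its population loss is thus no lower than under a constant encoder.

FAEclust also uses similarities computed from the smoothed curves. These bypass the encoder, so part 2 does not restrict them. Part 1 does, when $V$ is the smoothing space, because a penalized least-squares fit depends on the data only through its inner products with $V$.

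## 3 Below the threshold: lower bounds

A small random displacement $x$ of time changes the mean of $y(t+x)$ by approximately $\sum_i\mathbb E[x^i]\,y^{(i)}(t)/i!$. Adjusting the first $j$ moments of $x$ can therefore imitate (1) on average. Each subject has only one warp, however, so its fluctuations about this average must also be hidden.

**Basis size.** When $V$ is known, necklace splitting [13, 14] cancels the fluctuations exactly. We cut $\mathcal T$ into $O(m)$ pieces and assign one displacement to each. The resulting single warp has the same scores as the average over all displacements. The main error comes from the short transitions between pieces.

**Width.** Here the warp distribution must be chosen before the weights. We build it from many independent bumps whose distribution depends on a parameter $\theta$. Once the mean is removed, $q$ scores carry Fisher information $O(q\Lambda^2)$ about $\theta$. For general $j$, this follows from an inequality between Fisher information and entropy (Property 3), whose constant does not depend on the number of bumps.

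## 4 Above the threshold: a matching encoder

The construction combines a one-step estimator that is insensitive to the warp to high order [15, 16] with a two-level Monte Carlo correction [17].

Let $b(t)$ be the component of $v(t)$ orthogonal to $y'(t),\dots,y^{(j-1)}(t)$. Then $b\cdot v=|b|^2\not\equiv0$. Extend $y$ and $b$ to smooth, compactly supported functions on $\mathbb R$. Since $y$ is an embedding of $\mathcal T$, there is a Lipschitz function $\vartheta:\mathbb R^p\to\mathbb R$ with $\vartheta(y(t))=t$ on $\mathcal T$.

For an interval $I$, write $\langle f\rangle_I$ for the average of $f$ over $I$. Let $P_I$ be the orthogonal projection in $L^2(I)$ onto polynomials of degree less than $\beta$. The projection $Y_I$ of $dY$ is determined by $\beta p$ scores. Let $\hat h_I$ be the projection of $\vartheta\circ Y_I$ onto polynomials of degree less than $\alpha$. For $J\subset I$, set
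$$G_I=P_I(b\circ\hat h_I),\qquad T(I,J)=\big\langle G_I\cdot(Y_J-y\circ\hat h_I)\big\rangle_J .$$

For a small constant $\kappa$ and a large integer $N_0$, put
$$u=(\kappa\delta)^{1/\beta},\qquad L=\lceil\sigma^{2/(2\beta+1)}/u\rceil,\qquad w=Lu,\qquad N=N_0+L^{2\beta}. \tag{5}$$
Divide each window $I_\nu=[\nu/N,\nu/N+w]$, $0\le\nu<N$, into $L$ cells of length $u$. Let $V$ consist of the functions that are polynomials of degree less than $\beta$ on each cell and vanish elsewhere. Choose one cell $J_\nu$ in each window, uniformly and independently, and define
$$S=\frac1N\sum_\nu S_\nu,\qquad S_\nu=T(I_\nu,I_\nu)+T(J_\nu,J_\nu)-T(I_\nu,J_\nu). \tag{6}$$
We assign label 1 when $S>\delta\|b\|^2/4$, the norm being that of $L^2(\mathcal T)$. This uses $\beta NL$ basis functions and $2\beta pN$ weights. Each $S_\nu$ has the small bias of a cell and the small variance of a window.

## 5 Examples

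The table evaluates (4). Its last entry is determined up to a logarithm.

| $y(t)$ | $v(t)$ | $j$ | $\alpha$ | $m$ | $q$ |
|---|---|---|---|---|---|
| $(\cos t,\sin t)$ | $-y(t)$ | 2 | 1 | $\sigma^{-1/2}$ | $\sigma^{-2/5}$ |
| $(\cos t,\sin t)$ | $-y(t)$ | 2 | 2 | $\sigma^{-1/4}$ | $\sigma^{-2/9}$ |
| $(t,t^2,t^3)$ | $(0,0,t)$ | 3 | 1 | $\sigma^{-1/3}$ | $\sigma^{-2/7}$ |

The first two rows describe concentric arcs of radii $1$ and $1-\delta$. Their elastic distance is $1-\sqrt{1-\delta}\asymp\delta$. If all warps in $H$ are allowed, as in the definition of that distance, the obstruction persists however small the noise is.

**Theorem 2.** *Consider these two arcs, with $0<\delta<1$. For each $0<\epsilon<1/2$ there is a $c>0$ with the following property. If $\delta\le c/m^2$, then for every $\sigma>0$ and every $V$ of dimension at most $m$, some distribution $\pi$ on $H$ gives $\mathrm{Err}(V,q,\pi)\ge\frac12-\epsilon$ for all $q$. Conversely, if $\delta\ge2/m^2$, then some $V$ of dimension $m$ satisfies $\sup_\pi\mathrm{Err}(V,2m,\pi)\to0$ as $\sigma\to0$.*

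## 6 Conclusion

In model (2), phase variation imposes separate polynomial requirements on the basis size and the width of a linear functional layer. Both exponents are governed by $j\alpha$, which combines the geometry of the shape difference with the smoothness of the warps.

FAEclust uses pointwise nonlinear layers in its decoder, and our results give a reason to use them in the encoder too. The average of $T(J,J)$ over a partition of $\mathcal T$ into equal cells is a strided convolution with $\beta p$ filters, followed by a shared nonlinearity and pooling. This one-dimensional code attains resolution of order $\sigma$ (Appendix B.5).

## A Preliminaries

Constants may change from line to line and depend only on $y,v,\alpha,\epsilon$. The symbols $a,w,\kappa$ are chosen afresh in each construction. Put $K=\lceil1/\epsilon\rceil$.

Given the weights, choose orthonormal $e_1,\dots,e_q\in L^2(\mathcal T,\mathbb R^p)$ whose span contains them, and let $\Pi f=(\int e_l\cdot f)_{l\le q}$. The scores are a function of
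$$\Pi(y_k\circ h)/\sigma+\xi,\qquad \xi\sim N(0,I_q).$$
Write $Q_k[\pi]$ for the law of this vector. Every rule has error at least $\frac12(1-\mathrm{TV}(Q_0[\pi],Q_1[\pi]))$.

We use the joint convexity of total variation and the bound $\mathrm{TV}(N(x,I),N(x',I))\le|x-x'|$. They give $\mathrm{TV}(Q_0[\pi],Q_1[\pi])\le\delta\|v\|_\infty/\sigma$ for every $\pi$, which settles the case $\delta\le c\sigma$.

The next observation lets both clusters share one warp distribution.

**Property 1.** *Suppose $\mathrm{TV}(Q_1[\pi_n],Q_0[\pi_{n+1}])\le\epsilon$ for $0\le n<K$. Then the average $\pi$ of $\pi_0,\dots,\pi_K$ satisfies $\mathrm{TV}(Q_0[\pi],Q_1[\pi])\le2\epsilon$.*

*Proof.* Match these $K$ pairs of mixture components. The remaining pair has mass $1/(K+1)\le\epsilon$. ∎

For the claim in Section 2.2, let $Q=(Q_0+Q_1)/2$ and $\varrho=d(Q_1-Q_0)/d(2Q)$. Then $|\varrho|\le1$ and $\mathbb E_Q|\varrho|=\mathrm{TV}(Q_0,Q_1)\le2\epsilon$. A centered square-integrable code $x$ has between-cluster variance $|\mathbb E_Q[\varrho x]|^2$. By Cauchy–Schwarz, this is at most $2\epsilon\,\mathbb E_Q|x|^2$.

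## B Proof of Theorem 1

### B.1 The basis lower bound

We need necklace splitting for interval functions that are not additive. The standard proof [14, 18] applies unchanged.

**Property 2.** *Let $r$ be prime and $N=d(r-1)+1$. Let $\mu_1,\dots,\mu_N:\{0\le s\le t\le1\}\to\mathbb R^d$ be continuous, with $\mu_\nu(t,t)=0$. There are points $0=t_0\le\dots\le t_N=1$ and labels $\ell_\nu\in\mathbb Z_r$ such that $\sum_{\nu:\ell_\nu=l}\mu_\nu(t_{\nu-1},t_\nu)$ does not depend on $l$.*

*Proof.* Labeled partitions, with the labels of empty pieces forgotten, form the $N$-fold join of $\mathbb Z_r$. This space is $(N-2)$-connected. If the $r$ sums never agree, subtracting their mean and normalizing gives an equivariant map to a sphere of dimension $d(r-1)-1=N-2$. The cyclic action on that sphere is free, because $r$ is prime. Dold's theorem [18] states that there is no equivariant map from an $n$-connected $\mathbb Z_r$-space to a free $\mathbb Z_r$-complex of dimension at most $n$. This is a contradiction. ∎

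**Displacements.** Fix a prime $r\ge j$ and a large constant $A$. Put $a=(A\delta)^{1/j}$, which is at most 1 for small $c$. There are smooth functions $x_{l,n}$, for $0\le l<r$ and $0\le n\le K$, with $C^\alpha$ norm at most $Ca$ and
$$\frac1r\sum_l x_{l,n}(t)^i=\frac1r\sum_l(al)^i+i!\,n\delta\,c_i(t),\qquad 1\le i\le j. \tag{7}$$
Indeed, write $x_{l,n}=az_l$ and keep $z_l=l$ for $l\ge j$. At $z_l=l$, the first $j$ power sums have an invertible Vandermonde Jacobian in $z_0,\dots,z_{j-1}$. The required perturbations $i!\,n\delta c_i/a^i$ have $C^\alpha$ norm $O(1/A)$, so the inverse function theorem applies.

**Warps.** Let $w=(a/\kappa)^{1/\alpha}$ for a small constant $\kappa$. Again $w\le1$ for small $c$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Set
$$\psi_{s,t}(\cdot)=\chi\big((\cdot-s)/w\big)\,\chi\big((t-\cdot)/w\big).$$
The first $\alpha$ derivatives of $\psi_{s,t}x_{l,n}$ are $O(aw^{-\alpha})=O(\kappa)$. Hence adding such functions on disjoint intervals to the identity gives an element of $H_\alpha$.

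Let $\Pi$ correspond to all of $V^p$. Apply Property 2 with every $\mu_\nu$ equal to
$$\mu(s,t)=\Big(\Pi\big[y_k\circ(\mathrm{id}+\psi_{s,t}x_{l,n})-y_k\big]\Big)_{k,l,n}.$$
This gives $N\le Cm$ labeled pieces, with cutoffs $\psi_\nu=\psi_{t_{\nu-1},t_\nu}$. Put
$$h_n=\mathrm{id}+\sum_\nu\psi_\nu x_{\ell_\nu,n},\qquad \Psi=\sum_\nu\psi_\nu .$$
The pieces labeled $l$ carry a fraction $1/r$ of the total of coordinate $(k,l,n)$. Summing over $l$ gives the exact identity
$$\Pi(y_k\circ h_n)=\Pi\bar y_{k,n},\qquad \bar y_{k,n}=\frac1r\sum_l y_k\circ(\mathrm{id}+\Psi x_{l,n}).$$

**Error.** By Taylor's theorem and (7),
$$\bar y_{0,n+1}-\bar y_{1,n}=\delta\sum_{i=1}^j(\Psi^i-1)c_iy^{(i)}+O(a^{j+1}+\delta a).$$
We have $\Psi=1$ outside a set of measure at most $2Nw$, and $a\le w\le\sqrt{mw}$. The $L^2$ norm of this difference is therefore at most
$$C\delta\sqrt{mw}\le C\sqrt m\,\delta^{(2\beta+1)/(2\beta)}.$$
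This is at most $\epsilon\sigma$ when $\delta\le c\,\delta_{\rm basis}$. Property 1, applied to the point masses at $h_0,\dots,h_K$, proves part 1. ∎

### B.2 Fisher information and entropy

Let $\omega$ have law $P$. Let $\Theta(\omega)\in\mathbb R^q$ be square-integrable and let $s(\omega)$ be real. Call $(\Theta,s)$ **$B$-balanced** if there are an integer $L\le B$, a number $|\lambda|\le B$, and jointly distributed $\omega_1^\pm,\dots,\omega_L^\pm$, each with law at most $B\cdot P$, such that
$$\sum_l\Theta(\omega_l^+)=\sum_l\Theta(\omega_l^-)\ \text{ a.s.},\qquad s\cdot P=\lambda\sum_l\big(\mathrm{Law}\,\omega_l^+-\mathrm{Law}\,\omega_l^-\big). \tag{8}$$
In particular, $s$ is bounded and centered. Write $\mathrm{Ent}$ for differential entropy.

**Property 3.** *Let $\xi_0$ be a nondegenerate Gaussian vector, let $\xi_0,\omega_1,\dots,\omega_M$ be independent, and let each $(\Theta_\nu,s_\nu)$ be $B$-balanced. Then $X=\xi_0+\sum_\nu\Theta_\nu(\omega_\nu)$ satisfies*
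$$\Big\|\mathbb E\Big[\sum_\nu s_\nu(\omega_\nu)\,\Big|\,X\Big]\Big\|_2^2\le64B^8\,\big(\mathrm{Ent}\,X-\mathrm{Ent}\,\xi_0\big).$$

Barnes and Özgür [19] bound Fisher information by mutual information for general channels. Their factor is the sub-Gaussian variance parameter of the score, which would grow like $M$ here. The use of entropy increments to compare translated laws is familiar from random walks [20].

*Proof.* We add one summand at a time. Let $Z$ be the current sum, with positive density $f$. Let $\phi(Z)$ be the conditional expectation, given $Z$, of the $s_\nu$ added so far. Put $Z_+=Z+\Theta(\omega)$, with density $f_+$. The new conditional expectation is $\phi_+(Z_+)=\mathbb E[\phi(Z)+s(\omega)\mid Z_+]$. Define
$$R(x,\omega)=\phi_+(x+\Theta(\omega))-\phi(x),\qquad \|R\|^2=\mathbb E R(Z,\omega)^2,\qquad \iota=\mathrm{Ent}\,Z_+-\mathrm{Ent}\,Z.$$
Since $\mathbb E\phi_+^2=\mathbb E[\phi_+(\phi+s)]$ and $\mathbb E[\phi s]=0$,
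$$\mathbb E\phi_+^2-\mathbb E\phi^2=2\,\mathbb E[Rs]-\|R\|^2. \tag{9}$$

To bound $\mathbb E[Rs]$, form the closed walk $z_0=0$, $z_l=z_{l-1}+\Theta(\omega_l^+)-\Theta(\omega_l^-)$, which has $z_L=0$. For every $x$,
$$\sum_l\big[R(x+z_{l-1},\omega_l^+)-R(x+z_l,\omega_l^-)\big]=\sum_l\big[\phi(x+z_l)-\phi(x+z_{l-1})\big]=0 .$$
Let $f_l(x)=f(x+z_l)$ and $f_*=\min_lf_l$. Insert (8) in $\mathbb E[Rs]$, translate each integral, and subtract $f_*$ times the zero sum above. This gives
$$\mathbb E[Rs]=\lambda\sum_l\mathbb E\int\big[(f_{l-1}-f_*)R(x+z_{l-1},\omega_l^+)-(f_l-f_*)R(x+z_l,\omega_l^-)\big]dx. \tag{10}$$

Squared Hellinger distance is at most relative entropy, so
$$\mathbb E\int\Big(\sqrt{f(x-\Theta(\omega))}-\sqrt{f_+(x)}\Big)^2dx\le I(\omega;Z_+)=\iota .$$
A common translation takes $f_{l-1}$ and $f_l$ to $f(\cdot-\Theta(\omega_l^+))$ and $f(\cdot-\Theta(\omega_l^-))$. In the norm $(\mathbb E\int|\cdot|^2dx)^{1/2}$, it follows that $\|\sqrt{f_l}-\sqrt{f_{l-1}}\|\le2\sqrt{B\iota}$. Hence
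$$\big\|(f_l-f_*)/\sqrt{f_l}\big\|\le2\big\|\sqrt{f_l}-\sqrt{f_*}\big\|\le4L\sqrt{B\iota}.$$
By Cauchy–Schwarz, each of the $2L$ integrals in (10) is at most $4L\sqrt{B\iota}\cdot\sqrt B\,\|R\|$ in absolute value. Thus $|\mathbb E[Rs]|\le8B^4\sqrt\iota\,\|R\|$, and (9) is at most $64B^8\iota$. Summing over the steps proves the property. ∎

### B.3 The width lower bound

**Random bumps.** Let $M=\lceil4\sigma^{-2/(2\beta+1)}\rceil$, $w=1/M$ and $a=\kappa w^\alpha$, for a small constant $\kappa$. Then
$$a^j\sqrt w\le\kappa^j\sigma,\qquad a^j\ge\kappa^j5^{-\beta}\sigma^{2\beta/(2\beta+1)}. \tag{11}$$
Fix a nonzero smooth $\psi\ge0$ with compact support in $(0,1)$. For each site $\nu=0,\dots,M-2$, independently draw $\zeta_\nu$ uniformly from $[0,1]$ and a type $i_\nu$ uniformly from $\{1,\dots,j\}$. Also draw independent fair bits $\eta_{-1},\dots,\eta_{M-2}$. We call these variables the *design*.

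A site is *active* if $(\eta_{\nu-1},\eta_\nu)=(0,1)$. Below, sums run over active sites, and $i$ stands for $i_\nu$. Put
$$\psi_\nu(t)=\psi(t/w-\nu-\zeta_\nu),\qquad \lambda_\nu=4j\,c_i(\nu w)\Big/\!\int\psi^i .$$
Active sites are never adjacent, so their bumps have disjoint supports.

Given the design, let the $g_\nu\in\{0,\dots,i\}$ be independent, with probabilities
$$P_\theta(g)=\binom ig\big(2^{-i}+\theta\lambda_\nu(-1)^{i-g}\big).$$
Here $0\le\theta\le\theta_0$, where the constant $\theta_0$ is chosen so that $\theta_0|\lambda_\nu|\le2^{-j-1}$. For small $\kappa$, the warp
$$h=\mathrm{id}+\sum_\nu a^{j/i}g_\nu\psi_\nu$$
belongs to $H_\alpha$. Its distribution does not depend on the weights.

**The mean.** Given the design, the mean of $y\circ h$ is $\mu+\theta D$, where $\mu$ does not depend on $\theta$ and
$$D=\sum_\nu\lambda_\nu\Delta_\nu,\qquad \Delta_\nu(t)=\sum_g(-1)^{i-g}\binom ig\,y\big(t+a^{j/i}g\psi_\nu(t)\big).$$
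The finite difference $\Delta_\nu$ vanishes where $\psi_\nu$ does, and equals $a^j\psi_\nu^iy^{(i)}+O(a^{j+1})$. Hence
$$D=a^jD_0+O(a^jw),\qquad D_0=\sum_\nu4j\,c_iy^{(i)}\psi_\nu^i\Big/\!\int\psi^i. \tag{12}$$

A site is active and of a given type with probability $1/(4j)$. Averaging over the $\zeta_\nu$ therefore gives $\mathbb ED_0=v$ on $[w,1-w]$. The process $D_0$ is bounded, and its values at distance at least $4w$ are independent. For each unit vector $e_l$,
$$\mathrm{Var}\int e_l\cdot D_0\le C\iint_{|t-t'|<4w}|e_l(t)||e_l(t')|\,dt\,dt'\le Cw .$$
With (11), this yields
$$\mathbb E|\Pi(D-a^jv)|\le Ca^j\sqrt{qw}\le C\sigma\sqrt q. \tag{13}$$

**The fluctuations.** Fix the design and let $X_\theta=\Pi(y\circ h-\mu-\theta D)/\sigma+\xi$. We claim that
$$\mathrm{TV}(X_\theta,X_{\theta'})\le C\sqrt{q\log(e/\sigma)}\;|\theta-\theta'|. \tag{14}$$

Put $d_\nu=\Pi\Delta_\nu/\sigma$. The $\Delta_\nu$ have disjoint supports and norms at most $Ca^j\sqrt w$. For small $\kappa$, Bessel's inequality gives $\sum d_\nu d_\nu^T\preceq I/2$. We may thus write $\xi=\xi_0+\sum d_\nu U_\nu$, where the $U_\nu$ are independent standard normals and $\xi_0$ is an independent Gaussian vector with covariance at least $I/2$. Up to a constant independent of $\theta$,
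$$X_\theta=\xi_0+\sum_\nu\Theta_\nu(g_\nu,U_\nu),\qquad \Theta_\nu(g,U)=\frac{\Pi[y\circ(\mathrm{id}+a^{j/i}g\psi_\nu)-y]}\sigma+d_\nu(U-\theta\lambda_\nu).$$
Differentiate the laws of $g_\nu$ and $U_\nu-\theta\lambda_\nu$. For bounded $F$, this gives
$$\frac d{d\theta}\mathbb EF(X_\theta)=\mathbb E\Big[F(X_\theta)\sum_\nu\lambda_\nu\big(\rho_\nu(g_\nu)-U_\nu\big)\Big],\qquad \rho_\nu(g)=\frac{(-1)^{i-g}\binom ig}{P_\theta(g)}. \tag{15}$$
Let $\tau(x)=\sqrt{2\pi}\,e^{x^2/2}\,\mathrm{sgn}(x)\mathbf 1_{|x|\le1}$, and split $\rho_\nu-U_\nu=(\rho_\nu-\tau(U_\nu))+(\tau(U_\nu)-U_\nu)$.

For the first part, we check that $(\Theta_\nu,\lambda_\nu(\rho_\nu-\tau))$ is $B$-balanced for a constant $B$. List the values $g$ with $(-1)^{i-g}=\pm1$ as $g_1^\pm,\dots,g_{2^{i-1}}^\pm$, repeating each $\binom ig$ times. Take $\omega_l^\pm=(g_l^\pm,U)$ with $U$ standard normal. These pairs represent $\rho_\nu$ in (8), and their $\Theta_\nu$-differences sum to $d_\nu$.

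Add one pair $\omega^+=(g,U'-1)$, $\omega^-=(g,U')$, with $g\sim P_\theta$ and an independent $U'$ uniform on $[0,1]$. It represents $-\tau$, and its difference is $-d_\nu$. All these laws have bounded density with respect to that of $(g_\nu,U_\nu)$, so (8) holds. Since $y$ is bounded, the Gaussian maximum-entropy bound gives
$$\mathrm{Ent}\,X_\theta-\mathrm{Ent}\,\xi_0\le\tfrac q2\log(2+C/\sigma^2).$$
By Property 3, the conditional expectation of the first part given $X_\theta$ has squared norm at most $Cq\log(e/\sigma)$.

For the second part, note that $\mathbb E\tau(U)=0$ and $\mathbb E[U\tau(U)]=1$. Thus $\tau(x)-x$ involves only the orthonormal Hermite polynomials $\mathrm{He}_n$ with $n\ge2$. The vector $X_\theta$ is a function of $(g,\xi)$, and $g$ is independent of $(U,\xi)$, so it suffices to condition on $\xi$. Different degrees remain orthogonal after this conditioning, and
$$\mathbb E\big[\mathbb E[\mathrm{He}_n(U_\nu)\mid\xi]\;\mathbb E[\mathrm{He}_n(U_{\nu'})\mid\xi]\big]=(d_\nu\cdot d_{\nu'})^n .$$
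The squared norm is therefore at most $C\sum_{\nu,\nu'}(d_\nu\cdot d_{\nu'})^2=C\|\sum d_\nu d_\nu^T\|_F^2\le Cq$. Integrating (15) proves (14).

**Conclusion.** Put $\theta_*=\delta/a^j$, and let $\pi_n$ be the law of $h$ at $\theta=n\theta_*$. The hypothesis and (11) make $\theta_*$ small, so $K\theta_*\le\theta_0$. Given the design, the observations under $(y_1,\pi_n)$ and $(y_0,\pi_{n+1})$ are, respectively,
$$X_\theta+\frac{\Pi(\mu+\theta D+\delta v)}\sigma+O\Big(\frac{\delta a}\sigma\Big)\qquad\text{and}\qquad X_{\theta+\theta_*}+\frac{\Pi(\mu+\theta D+\theta_*D)}\sigma .$$
The $O$-term is $\delta\Pi(v\circ h-v)/\sigma$. It is independent of $\xi$, and it is $O(\theta_*)$ by (11). Averaging over the design and using (13) and (14), we obtain
$$\mathrm{TV}(Q_1[\pi_n],Q_0[\pi_{n+1}])\le C\theta_*\sqrt{q\log(e/\sigma)} .$$
By (11) and Property 1, this proves part 2 for $j\ge3$. ∎

### B.4 Removing the logarithm when $j=2$

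Keep the design and change the amplitudes. A site of type 1 now contributes the deterministic displacement $\theta\lambda_\nu a^2\psi_\nu$. A site of type 2 contributes $ag_\nu\psi_\nu$, where
$$g_\nu=\gamma_\nu\sqrt{1+2\theta\lambda_\nu}.$$
The $\gamma_\nu$ are independent, with density $\cos^2(\pi x/2)\mathbf 1_{|x|\le1}$ rescaled to have variance 1. Its logarithmic derivative $\ell$ satisfies $\mathbb E\ell(\gamma)^2<\infty$, $\mathbb E\ell(\gamma)=0$ and $\mathbb E[\gamma\ell(\gamma)]=-1$.

On each bump of type $i$, replace $y\circ h$ by its Taylor polynomial of degree $i$ in the displacement. This changes each $Q_k$ by at most $Ca^3/\sigma\le C\kappa^3\le\epsilon/4$ in total variation, for small $\kappa$. The mean is again $\mu+\theta D$, now with $D=a^2\sum\lambda_\nu\psi_\nu^iy^{(i)}$, so (12) and (13) hold. Summing over active sites of type 2,
$$X_\theta=\sum_\nu\big[A_\nu g_\nu+d_\nu(g_\nu^2-\mathbb Eg_\nu^2)\big]+\xi,\qquad A_\nu=\frac{a\,\Pi(\psi_\nu y')}\sigma,\quad d_\nu=\frac{a^2\,\Pi(\psi_\nu^2y'')}{2\sigma},$$
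where $\sum d_\nu d_\nu^T\preceq I$.

Let $\Gamma=\mathrm{diag}(\lambda_\nu/(1+2\theta\lambda_\nu))$, so that $\partial_\theta g=\Gamma g$. Let $P$ be the orthogonal projection onto the row space of the linear map $\gamma\mapsto\sum A_\nu g_\nu$. It has rank at most $q$, so $\|P\Gamma\|_F^2\le Cq$. Put $z=P\Gamma\gamma$. Then $\partial_\theta X_\theta$ equals the derivative of $X_\theta$ in $\gamma$ along $z$, plus
$$r=2\sum_\nu d_\nu\big[\Gamma_{\nu\nu}(g_\nu^2-\mathbb Eg_\nu^2)-(1+2\theta\lambda_\nu)\gamma_\nu z_\nu\big].$$
The $\gamma_\nu$ are independent and bounded, so $\mathbb E|r|^2\le C\sum|d_\nu|^2+C\,\mathbb E|z|^2\le Cq$.

For smooth, compactly supported $F$, integration by parts in $\gamma$ and $\xi$ gives
$$\frac d{d\theta}\mathbb EF(X_\theta)=\mathbb E\Big[F(X_\theta)\Big(r\cdot\xi-\sum_{\nu,\nu'}(P\Gamma)_{\nu\nu'}\big(\ell(\gamma_\nu)\gamma_{\nu'}+\mathbf 1_{\nu=\nu'}\big)\Big)\Big].$$
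The variables $\ell(\gamma_\nu)\gamma_{\nu'}+\mathbf 1_{\nu=\nu'}$ are centered and have bounded variance. They are uncorrelated for different sets $\{\nu,\nu'\}$. Hence the factor multiplying $F$ has second moment at most $Cq$.

This proves (14) without the logarithm. The conclusion of B.3 now gives the bound $\epsilon/2+C\theta_*\sqrt q$, which proves part 2 for $j=2$. ∎

### B.5 The upper bound

We use the notation of Section 4. The constants $\kappa$ and $N_0$ are fixed first, and the constants of the theorem afterwards. We may then assume that $\sigma\le u^\beta$ and $\delta\le u^{\beta-\alpha}$.

**Size.** We need $2\beta pN\le q$, $\beta NL\le m$ and $Nw\le1$. If $L=1$, these follow from $m,q\ge C$ and $\delta\le c$. Otherwise $L\le2\sigma^{2/(2\beta+1)}/u$, and (5) gives
$$N\le Cq\Big(\frac{\delta_{\rm width}}\delta\Big)^2,\qquad NL\le Cm\Big(\frac{\delta_{\rm basis}}\delta\Big)^{(2\beta+1)/\beta},\qquad Nw\le C\Big(\frac\sigma\delta\Big)^2 .$$
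The hypothesis of part 3 then gives all three requirements.

Fix $k$ and $h\in H_\alpha$. Write $Y_I=P_I(y_k\circ h)+n_I$, where $n_I$ is a centered Gaussian polynomial.

**Property 4.** *For intervals $J\subset I\subset\mathcal T$ with $|J|\ge u$,*
$$T(I,J)=k\delta\langle|b\circ h|^2\rangle_J+\langle(b\circ h)\cdot n_J\rangle_J+r_{I,J},\qquad \mathbb Er_{I,J}^2\le C|I|^{2\beta},$$
*where $C$ does not depend on $\kappa$ or $N_0$.*

*Proof.* For $1\le i<j$, the smooth function $b\cdot y^{(i)}$ vanishes on $\mathcal T$ together with all its derivatives. Taylor expansion about $x$ therefore gives
$$|b(x)\cdot(y(t)-y(x))|\le C|t-x|^j,\qquad t\in\mathcal T,\ x\in\mathbb R. \tag{16}$$

In every fixed moment, $\|n_I\|_\infty$ and $\|n_J\|_\infty$ are $O(\sigma/\sqrt u)=O(|I|^{\beta-\alpha})$. Also $\delta\le|I|^{\beta-\alpha}\le|I|^\alpha$, since $j\ge2$. In particular, $E=1+\|n_I\|_\infty/|I|^\alpha$ has bounded moments of every order.

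Projections onto polynomials of bounded degree are bounded in the supremum norm, uniformly in $I$. Since $y_k\circ h$ has $\alpha$ bounded derivatives, $|Y_I-y\circ h|\le CE|I|^\alpha$ on $I$. Hence $\hat h_I$ lies within $CE|I|^\alpha$ of $h$, and of the Taylor polynomial of $h$ of degree $\alpha-1$. By Markov's inequality for polynomials, all derivatives of $\hat h_I$ on $I$ are $O(E)$. Therefore
$$|G_I-b\circ\hat h_I|\le CE^\beta|I|^\beta,\qquad |G_I-b\circ h|\le CE^\beta|I|^\alpha .$$

Because $G_I$ has degree less than $\beta$,
$$T(I,J)=\langle G_I\cdot(y\circ h-y\circ\hat h_I)\rangle_J+\langle G_I\cdot(k\delta\,v\circ h+n_J)\rangle_J .$$
In the first term, replace $G_I$ by $b\circ\hat h_I$ and use (16). This shows that the term is $O(E^\beta|I|^\beta)$. In the second, replacing $G_I$ by $b\circ h$ costs at most $CE^\beta|I|^\alpha(\delta+\|n_J\|_\infty)$. Hölder's inequality finishes the proof. ∎

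**Bias and variance.** Given $Y$, the average of $T(I_\nu,J)$ over the cells $J\subset I_\nu$ is exactly $T(I_\nu,I_\nu)$, because integration of a polynomial against $dY$ is additive. Thus $\mathbb ES_\nu$ is the average of $\mathbb ET(J,J)$ over these cells. By Property 4,
$$\mathbb ES_\nu=k\delta\langle|b\circ h|^2\rangle_{I_\nu}+O(u^\beta).$$
In the difference $T(J_\nu,J_\nu)-T(I_\nu,J_\nu)$, the two main terms of Property 4 cancel. Since $w\ge\sigma^{2/(2\beta+1)}$,
$$\mathrm{Var}\,S_\nu\le C(\sigma^2/w+w^{2\beta})\le Cw^{2\beta}.$$
The $S_\nu$ are independent, and $w^{2\beta}/N\le u^{2\beta}$. Hence
$$\mathbb E(S-k\delta\bar b)^2\le Cu^{2\beta}=C\kappa^2\delta^2,\qquad \bar b=\frac1N\sum_\nu\langle|b\circ h|^2\rangle_{I_\nu}.$$

As $h'\le3/2$, we have $\bar b=\int|b\circ h|^2+O(1/N)\ge\|b\|^2/2$ for large $N_0$. By Chebyshev's inequality, the rule errs with probability at most $C\kappa^2\le\epsilon$, for every $k$ and $h$. Averaging over $k$ and $h\sim\pi$ shows that some deterministic choice of the cells $J_\nu$ has error at most $\epsilon$. This proves part 3. ∎

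For the claim in Section 6, partition $\mathcal T$ into equal cells of length between $u$ and $2u$. By Property 4, the average of $T(J,J)$ differs from $k\delta\int|b\circ h|^2$ by $O(\sigma+u^\beta)=O(\kappa\delta)$ in root mean square. The same rule therefore succeeds for $C\sigma\le\delta\le c$.

## C Proof of Theorem 2

Identify $\mathbb R^2$ with $\mathbb C$, so that $y_k(t)=(1-k\delta)e^{\mathrm it}$. We may assume $\dim V=m$. Let $f:\mathcal T\to\mathbb R^m$ list an orthonormal basis of $V$. Put $N=2m+1$ and $x_\nu=(\nu-\frac12)/N$. Apply Property 2 with $r=2$ to
$$\mu_\nu(s,t)=e^{\mathrm ix_\nu}\int_s^tf\ \in\mathbb C^m .$$
This gives a partition and signs $s_\nu$ with $\sum s_\nu\mu_\nu=0$, where each $\mu_\nu$ is evaluated on its own piece.

Let $a_n=\arccos((1-\delta)^n)$. If $\delta\le c/m^2$, then $a_n\le1/(2N)$ for $n\le K$. The step function $h_n$, equal to $x_\nu+s_\nu a_n$ on piece $\nu$, is then nondecreasing with values in $\mathcal T$. Moreover,
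$$\int f\,e^{\mathrm ih_n}=\cos a_n\sum_\nu\mu_\nu+\mathrm i\sin a_n\sum_\nu s_\nu\mu_\nu=(1-\delta)^n\sum_\nu\mu_\nu .$$
Thus $y_1\circ h_n$ and $y_0\circ h_{n+1}$ have identical coefficients in $V^2$. Replace each $h_n$ by an element of $H$ within $\epsilon\sigma/2$ in $L^2$, and apply Property 1.

For the converse, let $V$ be spanned by the indicators of $m$ equal cells. On more than half of the cells, $h$ increases by at most $3/m$. On those cells, the average of $y_0\circ h$ has modulus at least $\cos(3/(2m))\ge1-9/(8m^2)$. Every cell average of $y_1\circ h$ has modulus at most $1-2/m^2$. The median modulus therefore separates the clusters, with error tending to zero uniformly in $h$ as $\sigma\to0$. ∎

## D Limitations

For $j\ge3$, we do not know whether the factor $\Lambda$ is necessary. Scalar functions, templates whose first $j$ derivatives become dependent, and discrete sampling are not covered. The upper bound is an existence result: it uses the templates and allows an arbitrary function of the scores. It does not show that unsupervised training finds such an encoder.
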